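\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\sign}{sign}

\title{Optimal sample complexity of common descent\\ for stochastic multi-objective optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-gradient methods for stochastic multi-objective optimization (SMOO) rest on one subproblem: to find, from noisy gradients, a direction that decreases every objective. The usual guarantees for it scale with the total variance of the noise, which is the cost of estimating a gradient. We show that the subproblem can be far cheaper, and we determine its cost. Consider $2\le m\le n$ objectives in $\R^n$ with bounded gradients and noise covariances at most $\Sigma\ne0$, at a point whose Pareto stationarity measure is at least $\eps$. For every $\Sigma$ and all sufficiently small $\eps$, the minimax number of sampled Jacobians needed to succeed with probability $0.99$ is, up to absolute constants,
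\[
\eps^{-2}\big(\|\Sigma\|\ln m+\|\Sigma\|_F\sqrt{\ln m}+\|\Sigma\|_{(m)}\big),
\]
where $\|\Sigma\|_{(m)}$ is the sum of the $m$ largest eigenvalues. If objectives are sampled one at a time and adaptively, the minimax total number of gradients is of order $\eps^{-2}(\|\Sigma\|\,m\ln m+\|\Sigma\|_F\sqrt{m\ln m})$. For two objectives and isotropic noise the cost grows as $\sqrt n$, while solving the mini-batch subproblem exactly costs at least order $n$. The upper bounds are attained by a one-pass mirror descent method that needs only second moments. The lower bounds hold for all methods, already under independent Gaussian noise. We also give an application to monotone descent on smooth nonconvex objectives.
\end{abstract}

\section{Introduction}

In a multi-objective optimization (MOO) problem, several functions of one variable $x\in\R^n$ are to be made small together. A point that is not Pareto stationary admits a common descent direction, along which all $m$ objectives decrease. Fliege and Svaiter \cite{FS} obtained the steepest such direction from a strongly convex subproblem. The resulting multiple gradient descent algorithm (MGDA) is widely used in multi-task learning \cite{SK}, where $n$ is large and only stochastic gradients are available.

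In stochastic multi-objective optimization (SMOO), the subproblem must be solved from samples. The stochastic multi-gradient (SMG) method of Liu and Vicente \cite{LV} solves it exactly for mini-batch gradients. Zhou et al.\ \cite{Zhou} and Fernando et al.\ \cite{MoCo} reduce the resulting bias by averaging past weights or gradients. MoDo \cite{MoDo} and SDMGrad \cite{SDM} learn the weights from independent pairs of samples. Yang, Tang, Lv, He and Yang \cite{MSMD} treat the subproblem as a stochastic saddle point problem. Their multi-gradient stochastic mirror descent (MSMD) method updates the direction and the weights together, and it is the starting point of this paper. More recently, Chen \cite{Chen} and Huang and Chen \cite{HC} sharpened the rates for growing batches, and Yang \cite{PASMG} chose a separate batch size for each objective by a variance test.

These analyses measure the noise by its total variance $\tr\Sigma$, or by larger quantities. If $\eps$ is the length of the steepest common descent direction, then $\tr\Sigma/\eps^2$ samples estimate a gradient to within $\eps$. With one objective, such accuracy is unnecessary. By Chebyshev's inequality, the negative mean of $O(\|\Sigma\|/\eps^2)$ samples is already likely to be a descent direction, which is the idea behind the inner product test of Bollapragada, Byrd and Nocedal \cite{BBN}. The two sample sizes can differ by a factor of $n$. This leaves a basic question: \emph{must conflicting gradients be estimated before their conflict can be resolved, and if not, how many samples are needed?}

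We answer this question for every covariance bound $\Sigma$. Define
\begin{equation}\label{eq:psi}
\Psi_q=\|\Sigma\|\ln m+\|\Sigma\|_F\sqrt{\frac{\ln m}{q}}+\frac{\|\Sigma\|_{(m)}}{q},\qquad q\in\{1,m\}.
\end{equation}
Suppose that $2\le m\le n$, that the true gradients have norm at most $B$, and that $\eps$ is sufficiently small (Corollary \ref{cor:main} gives explicit conditions). Then $\Theta(\Psi_1/\eps^2)$ sampled Jacobians are necessary and sufficient to find a common descent direction with probability $0.99$. If the method chooses which objective to sample next, the optimal total number of gradients is $\Theta(m\Psi_m/\eps^2)$. Thus the number of Jacobians is governed by the operator norm of $\Sigma$ for one objective and by the Frobenius norm for two. The full trace appears when $m$ is of order $n$.

We also prove that two standard constructions miss these rates by polynomial factors. One is the exact mini-batch direction of SMG. The other applies previously computed weights to a fresh batch, as SDMGrad does. Table \ref{tab} summarizes the results.

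\begin{table}[htbp]
\centering
\renewcommand\arraystretch{1.35}
\caption{Cost of a common descent direction for small $\eps$ and $m\le n$. The last row counts gradients and the others count Jacobians. The third column is in units of $\sigma^2/\eps^2$.}
\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
Method & Cost & $\Sigma=\sigma^2I$ & Result\\\hline
Sample mean, $m=1$ & $O(\|\Sigma\|/\eps^2)$ & $1$ & classical\\\hline
Exact mini-batch direction, $m=2$ & $\Omega(\tr\Sigma/\eps^2)$ & $n$ & Theorem \ref{th:sep}\\\hline
Weights on a fresh batch, $m=2$ & $\Omega(B^2\|\Sigma\|/\eps^4)$ & $B^2/\eps^2$ & Theorem \ref{th:sep}\\\hline
Optimal, common samples & $\Theta(\Psi_1/\eps^2)$ & $m+\sqrt{n\ln m}$ & Corollary \ref{cor:main}\\\hline
Optimal, on demand & $\Theta(m\Psi_m/\eps^2)$ & $m\ln m+\sqrt{mn\ln m}$ & Corollary \ref{cor:main}\\\hline
\end{tabular}
\end{table}

As an application, let the objectives be bounded below, with curvature at most a known matrix $H$, and let the bounds $B$ and $\Sigma$ be known and hold everywhere. We obtain a method that, with high probability, decreases every objective at every step and stops at an $\eps$-Pareto stationary point. If $H=LI$, its leading cost is $\widetilde O(LM_f(\tr\Sigma+m\|\Sigma\|)\eps^{-4})$ gradients, where $M_f$ is the initial gap. The mini-batch bounds of \cite{Chen,HC} have at least $m\tr\Sigma$ in this position. If $H$ is proportional to $\Sigma$, the trace in our bound is replaced by $\|\Sigma\|_F^2/\|\Sigma\|$.

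The saddle point form of \cite{MSMD} is well suited to these results, because its direction update is linear in the samples. The noise orthogonal to the true gradients may be much longer than the signal, but it changes no directional derivative. It reaches the weights only through inner products with fresh noise, and these produce the Frobenius norm.

Several ingredients come from earlier work. We use the extrapolation of Chambolle and Pock \cite{CP}, studied under noise in \cite{CLO}, and the robust averaging of Catoni \cite{Cat}. Sampling objectives on demand to obtain bounds additive in $m$ is known in multi-distribution learning \cite{HJZ,SGJ}. The scales $\sqrt n$ and $\|\Sigma\|_F$ are classical for testing a mean \cite{IS,CQ}, and Blanchard, Carpentier and Gutzeit \cite{BCG} studied tests of whether a Gaussian mean lies in a known convex set. Here the convex set is unknown, and a separating direction must be produced. Our lower bounds use arguments of Fano and Assouad type \cite{Tsy}.

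Section \ref{sec:pre} collects the background and Section \ref{sec:method} describes the method. Sections \ref{sec:conv} and \ref{sec:lower} prove the upper and lower bounds. Section \ref{sec:pref} treats preferences, and the last section concludes.

\section{Preliminaries}\label{sec:pre}

We write $[m]=\{1,\dots,m\}$ and let $\Delta^m$ be the probability simplex. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix, and $\|d\|_A^2=d^TAd$ for $A\succeq0$. The matrix $\Sigma\succeq0$ is nonzero, with eigenvalues $\mu_1\ge\dots\ge\mu_n$ and orthonormal eigenvectors $e_1,\dots,e_n$. Coordinates always refer to this basis. Thus
\[
\|\Sigma\|=\mu_1,\qquad \|\Sigma\|_F^2=\sum_l\mu_l^2,\qquad \|\Sigma\|_{(k)}=\sum_{l\le k}\mu_l .
\]
By Ky Fan's inequality, $\tr(P\Sigma)\le\|\Sigma\|_{(k)}$ for each orthogonal projection $P$ of rank at most $k$. Throughout, $2\le m\le n$. The constants in $O$, $\Omega$ and $\Theta$ are absolute, and $\widetilde O$ also hides logarithmic factors.

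\subsection{Deterministic multi-objective optimization}

Let $F=(f_1,\dots,f_m)^T$ be differentiable. Fix $x$, and put $g_i=\nabla f_i(x)$ and $G=(g_1,\dots,g_m)\in\R^{n\times m}$.

\begin{definition}
A vector $d$ is a common descent direction at $x$ if $\max_i\ip{g_i}{d}<0$. The stationarity measure is $\rho=\rho(x)=\min_{\lambda\in\Delta^m}\|G\lambda\|$. The point $x$ is $\eps$-Pareto stationary if $\rho\le\eps$.
\end{definition}

The steepest common descent direction $d^*$ solves
\begin{equation}\label{eq:saddle}
\min_{d\in\R^n}\max_{\lambda\in\Delta^m}\ \ip{G\lambda}{d}+\tfrac12\|d\|^2 .
\end{equation}
Its negative is the projection of the origin onto the convex hull of the $g_i$ \cite{FS}. Consequently,
\begin{equation}\label{eq:opt}
\|d^*\|=\rho,\qquad \ip{G\lambda}{d^*}\le-\rho^2\quad\text{for all }\lambda\in\Delta^m .
\end{equation}
Let $P$ be the orthogonal projection onto the span of the $g_i$, and set $P^\perp=I-P$ and $\Sigma^\perp=P^\perp\Sigma P^\perp$. These matrices appear only in the analysis. We measure the quality of a direction by the projected gap
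\begin{equation}\label{eq:gap}
\Gamma(d)=\max_i\ip{g_i}{d}+\tfrac12\|Pd\|^2+\tfrac12\rho^2\ \ge\ \tfrac12\|Pd-d^*\|^2 .
\end{equation}
The inequality holds because $\max_i\ip{g_i}{d}\ge-\ip{d^*}{Pd}$. If $\Gamma(d)<\rho^2/2$, then $d$ is a common descent direction, however long $P^\perp d$ is.

\subsection{Stochastic multi-objective optimization}

The gradients are observed through a random Jacobian $(\nabla f_1(x;\xi),\dots,\nabla f_m(x;\xi))$, whose columns may be dependent. We consider two models, labelled by the value of $q$ in \eqref{eq:psi}.
\begin{itemize}
\item \emph{Common sampling} ($q=1$). Each query returns the whole Jacobian for a fresh independent $\xi$.
\item \emph{On-demand sampling} ($q=m$). Each query names an index $i$, which may depend on earlier answers, and returns $\nabla f_i(x;\xi)$ for a fresh independent $\xi$.
\end{itemize}
If $\widehat G$ is the mean of $S$ sampled Jacobians, the SMG direction is
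\begin{equation}\label{eq:smg}
d=-\widehat G\widehat\lambda,\qquad \widehat\lambda\in\mathop{\arg\min}_{\lambda\in\Delta^m}\|\widehat G\lambda\| .
\end{equation}

\subsection{Stochastic mirror descent method}

MSMD applies stochastic mirror descent \cite{NJLS} to \eqref{eq:saddle}, with a Euclidean step for $d$ and an entropic step for $\lambda$. An entropic step has the form $\lambda'_i\propto\lambda_ie^{\eta y_i}$. With $\KL$ denoting relative entropy, it satisfies
\begin{equation}\label{eq:md}
\eta\big(y_i-\ip{\lambda'}{y}\big)=\ln(\lambda_i'/\lambda_i)-\KL(\lambda'\|\lambda).
\end{equation}
We also use Pinsker's inequality and the Gibbs variational inequality:
\begin{equation}\label{eq:kl}
\tfrac12\|\lambda'-\lambda\|_1^2\le\KL(\lambda'\|\lambda),\qquad
\ip{\lambda'}{z}\le\KL(\lambda'\|\lambda)+\ln\sum_j\lambda_je^{z_j}\quad(z\in\R^m).
\end{equation}

\section{Our Method}\label{sec:method}

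The results on the subproblem need only the following assumption.

\begin{assumption}\label{as:noise}
For each $i\in[m]$, we have $\E\nabla f_i(x;\xi)=g_i$, $\|g_i\|\le B$ and $\Cov(\nabla f_i(x;\xi))\preceq\Sigma$.
\end{assumption}

\begin{definition}
Fix $m,n,B,\Sigma$ and $0<\eps\le B$, all known to the method. A possibly randomized method is successful if it returns a common descent direction with probability at least $0.99$ for every distribution that satisfies Assumption \ref{as:noise} and $\rho\ge\eps$. Let $S^*$ and $N^*$ be the smallest worst-case numbers of queries of a successful method under common and on-demand sampling, respectively.
\end{definition}

We modify the inner loop of MSMD in four ways. The direction and the weights have separate step sizes, and the direction is not projected onto a ball. The weights respond to an extrapolated direction. Directional derivatives are averaged robustly. Finally, when $q=m$, the samples for the direction update are allocated according to the weights.

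To estimate $\ip{g_i}{\tilde d}$ for a given $\tilde d$, draw $2b$ fresh values $Y_{i,l}=\ip{\nabla f_i(x;\xi_l)}{\tilde d}$. Let $p_i$ be a median of the first $b$ values, and put
\begin{equation}\label{eq:y}
y_i=p_i+\frac1{2\eta}\sum_{l=b+1}^{2b}\arsinh\Big(\frac{2\eta(Y_{i,l}-p_i)}{b}\Big).
\end{equation}
To estimate $G\lambda$ for positive weights $\lambda$, let $\bar g_i$ be the mean of $b\lceil q\lambda_i\rceil$ fresh gradients of $f_i$, and put
\begin{equation}\label{eq:g}
\hat g=\sum_i\lambda_i\bar g_i .
\end{equation}
Under common sampling, all objectives share the same draws in \eqref{eq:y}, and likewise in \eqref{eq:g}. Given $\kappa\in(0,1]$ and a number $V\ge\Psi_q$, the parameters are
\begin{equation}\label{eq:par}
T=\Big\lceil\frac{2B\sqrt{\ln m}}{\kappa\eps}\Big\rceil,\quad
b=\Big\lceil\max\Big\{8\ln\frac{mT}{\kappa},\frac{600V}{T\kappa^2\eps^2}\Big\}\Big\rceil,\quad
\gamma=\frac1{\kappa T},\quad \eta=\frac{\ln m}{\kappa T\eps^2}.
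\end{equation}

\begin{algorithm}[h]
\caption{Extrapolated mirror descent for the subproblem}\label{alg:in}
\begin{algorithmic}
\REQUIRE point $x$, model $q$, numbers $B,\eps,\kappa,V$
\STATE Set $T,b,\gamma,\eta$ by \eqref{eq:par}, $d_{-1}=d_0=0$ and $\lambda_0=(1/m,\dots,1/m)^T$
\FOR{$s=1,\dots,T$}
\STATE Compute $y_s$ by \eqref{eq:y} at $\tilde d_s=2d_{s-1}-d_{s-2}$
\STATE $\lambda_{s,i}=\lambda_{s-1,i}e^{\eta y_{s,i}}\big/\sum_j\lambda_{s-1,j}e^{\eta y_{s,j}}$ for $i\in[m]$
\STATE Compute $\hat g_s$ by \eqref{eq:g} at $\lambda_s$
\STATE $d_s=(d_{s-1}-\gamma\hat g_s)/(1+\gamma)$
\ENDFOR
\ENSURE $\bar d=T^{-1}\sum_{s=1}^Td_s$
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:in} uses each sample once and needs $\Sigma$ only through the number $V$. It draws $3Tb$ Jacobians if $q=1$, and at most $4mTb$ gradients if $q=m$. When $\kappa$ is an absolute constant,
\begin{equation}\label{eq:cost}
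Tb=O\big(V/\eps^2+A_\eps\big),\qquad A_\eps=\frac B\eps\sqrt{\ln m}\,\ln\frac{mB}{\eps}.
\end{equation}

The outer iteration needs a second assumption. For objectives that are bounded below and have $L$-Lipschitz gradients, it holds with $H=LI$.

\begin{assumption}\label{as:smooth}
Each $f_i$ is bounded below, and there is a nonzero $H\succeq0$ such that $f_i(x+d)\le f_i(x)+\ip{\nabla f_i(x)}{d}+\frac12\|d\|_H^2$ for all $i,x,d$.
\end{assumption}

Put $L=\|H\|$, $\nu=\tr(H\Sigma)/L$ and $M_f=\min_i(f_i(x_0)-\inf f_i)$. For $\beta\in(0,1)$, let
\[
K=\lfloor8LM_f/\eps^2\rfloor+1,\qquad J=\lceil16\ln(7Km/\beta)\rceil .
\]
Algorithm \ref{alg:out} tests each direction before using it. It requires the quadratic forms of $\Sigma$ and $H$. Any upper bound on $M_f$ may be used in its place.

\begin{algorithm}[h]
\caption{Monotone stochastic multi-gradient descent}\label{alg:out}
\begin{algorithmic}
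\FOR{$k=0,\dots,K-1$}
\REPEAT
\STATE Obtain $d$ from Algorithm \ref{alg:in} at $x_k$ with $\kappa=1/100$ and $V=\Psi_q+\nu/q$
\STATE Set $b'=\lceil Tb/\ln m\rceil$ and $r=2\|d\|_\Sigma/\sqrt{b'}$
\STATE For $i\in[m]$, let $\hat a_i$ be a median of $J$ means, each of $b'$ fresh values $\ip{\nabla f_i(x_k;\xi)}{d}$
\STATE Accept $d$ if $\max_i\hat a_i+r+\|d\|_H^2/(4L)\le-\eps^2/4$
\UNTIL{$d$ is accepted or $J$ trials have been made at $x_k$}
\STATE If no direction was accepted, return $x_k$; otherwise set $x_{k+1}=x_k+d/(2L)$
\ENDFOR
\STATE Return $x_K$
\end{algorithmic}
\end{algorithm}

\section{Convergences}\label{sec:conv}

We compare Algorithm \ref{alg:in} with an \emph{ideal run} on the same samples. In the ideal run, $p_i$ is replaced by $\ip{g_i}{\tilde d_s}$ whenever these two numbers differ by more than $2\|\tilde d_s\|_\Sigma$. Define the errors
\[
z_s=y_s-G^T\tilde d_s,\qquad \zeta_s=\hat g_s-G\lambda_s ,
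\]
and put $W_s=10\|\tilde d_s\|_\Sigma^2/b$. Let $\E_s$ denote expectation given the first $s-1$ rounds.

\begin{lemma}\label{le:est}
Suppose that Assumption \ref{as:noise} holds. The two runs coincide with probability at least $1-\kappa$. In the ideal run,
\begin{equation}\label{eq:mgf}
\E_s\,e^{\pm2\eta z_{s,i}}\le e^{\eta^2W_s}\qquad(i\in[m]).
\end{equation}
Given all samples drawn before $\hat g_s$, the vector $\zeta_s$ has mean zero and covariance at most $\Sigma/(qb)$.
\end{lemma}

\begin{proof}
Condition on the first $s-1$ rounds, and write $a=\ip{g_i}{\tilde d_s}$ and $\sigma=\|\tilde d_s\|_\Sigma$. Chebyshev's inequality gives $\PP(|Y_{i,l}-a|>2\sigma)\le1/4$. By Hoeffding's inequality, the median is replaced with probability at most $e^{-b/8}$. Since $mTe^{-b/8}\le\kappa$, the first claim follows.

In the ideal run, $|p_i-a|\le2\sigma$, so $\E[(Y_{i,l}-p_i)^2\mid p_i]\le5\sigma^2$ for $l>b$. Using $e^{\pm\arsinh t}=\pm t+\sqrt{1+t^2}\le1\pm t+t^2/2$, we obtain
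\[
\E\big[e^{\pm2\eta z_{s,i}}\mid p_i\big]
\le e^{\pm2\eta(p_i-a)}\Big(1\pm\frac{2\eta(a-p_i)}b+\frac{10\eta^2\sigma^2}{b^2}\Big)^b\le e^{10\eta^2\sigma^2/b}.
\]

The estimate $\hat g_s$ is conditionally unbiased. If $q=1$, convexity of the square bounds the conditional variance of $\ip{\zeta_s}{u}$ by $\sum_i\lambda_{s,i}\|u\|_\Sigma^2/b=\|u\|_\Sigma^2/b$. If $q=m$, the $\bar g_i$ are conditionally independent, so the covariance is at most $\sum_i\lambda_{s,i}^2\Sigma/(bm\lambda_{s,i})=\Sigma/(mb)$.
\end{proof}

The next lemma controls the part of the direction that is orthogonal to the true gradients.

\begin{lemma}\label{le:perp}
Suppose that Assumption \ref{as:noise} holds. In the ideal run, $w_s=P^\perp d_s$ and $\bar w=P^\perp\bar d$ satisfy
\[
\E\,w_sw_s^T\preceq\frac{\gamma\Sigma^\perp}{2qb},\qquad \E\,\bar w\bar w^T\preceq\frac{\Sigma^\perp}{qTb}.
\]
In particular, $\E\|w_s\|_\Sigma^2\le\gamma\|\Sigma\|_F^2/(2qb)$ and $\E\|\bar w\|_\Sigma^2\le\|\Sigma\|_F^2/(qTb)$.
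\end{lemma}

\begin{proof}
Since $P^\perp G=0$, we have $w_s=-\gamma\sum_{t\le s}(1+\gamma)^{-(s-t+1)}P^\perp\zeta_t$. The $\zeta_t$ are martingale differences, and $\gamma^2\sum_{j\ge1}(1+\gamma)^{-2j}\le\gamma/2$. This gives the first bound. The coefficient of each $P^\perp\zeta_t$ in $\bar w$ has absolute value at most $T^{-1}\gamma\sum_{j\ge1}(1+\gamma)^{-j}=1/T$, which gives the second. Finally, $\tr(\Sigma\Sigma^\perp)=\|\Sigma^\perp\|_F^2\le\|\Sigma\|_F^2$.
\end{proof}

\begin{theorem}\label{th:up}
Suppose that Assumption \ref{as:noise} holds. For every value of $\rho$, the output of the ideal run satisfies
\[
\E\,\Gamma(\bar d)\le\kappa(\rho^2+4\eps^2).
\]
It equals the output of Algorithm \ref{alg:in} with probability at least $1-\kappa$.
\end{theorem}

\begin{proof}
Put $u_s=Pd_s$ and $D_s=u_s-u_{s-1}$, so that $D_0=0$. Sums over $s$ run from $1$ to $T$. All the $d_s$ are square integrable by Lemma \ref{le:est}.

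\emph{The weights.} Summing \eqref{eq:md} gives, for each $i$,
\[
\eta\sum_s\ip{g_i-G\lambda_s}{\tilde d_s}\le\ln m-\eta\sum_sz_{s,i}+\sum_s\big(\eta\ip{\lambda_s}{z_s}-\KL(\lambda_s\|\lambda_{s-1})\big).
\]
Let $M_i=\exp(-2\eta\sum_sz_{s,i}-\eta^2\sum_sW_s)$. Then $\E M_i\le1$ by \eqref{eq:mgf}, and
\[
-\eta\sum_sz_{s,i}\le\tfrac12\ln\sum_jM_j+\tfrac12\eta^2\sum_sW_s .
\]
Apply the second inequality in \eqref{eq:kl} with $z=2\eta z_s$. This uses half of each relative entropy, and we apply Pinsker's inequality to the other half. We get
\begin{equation}\label{eq:dual}
\sum_s\ip{g_i-G\lambda_s}{\tilde d_s}\le R-\frac1{4\eta}\sum_s\|\lambda_s-\lambda_{s-1}\|_1^2,
\end{equation}
where the random variable $R$ does not depend on $i$ and is given by
\[
\eta R=\ln m+\tfrac12\ln\sum_jM_j+\tfrac12\eta^2\sum_sW_s+\tfrac12\sum_s\ln\sum_j\lambda_{s-1,j}e^{2\eta z_{s,j}} .
\]
Jensen's inequality and \eqref{eq:mgf} yield
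\begin{equation}\label{eq:R}
\E R\le\frac{3\ln m}{2\eta}+\eta\sum_s\E W_s .
\end{equation}

\emph{The extrapolation.} We have $u_s-P\tilde d_s=D_s-D_{s-1}$. Summation by parts and Young's inequality give
\begin{align*}
\sum_s\ip{g_i-G\lambda_s}{D_s-D_{s-1}}
&\le2B\|D_T\|+B\sum_{s<T}\|\lambda_{s+1}-\lambda_s\|_1\|D_s\|\\
&\le\frac1\eta+\eta B^2\sum_s\|D_s\|^2+\frac1{4\eta}\sum_s\|\lambda_s-\lambda_{s-1}\|_1^2 .
\end{align*}
By \eqref{eq:par}, $4\gamma\eta B^2\le1$. Adding \eqref{eq:dual}, we obtain
\begin{equation}\label{eq:dual2}
\sum_s\ip{g_i-G\lambda_s}{u_s}\le R+\frac1\eta+\frac1{4\gamma}\sum_s\|D_s\|^2 .
\end{equation}

\emph{The direction.} The update gives $D_s=-\gamma(G\lambda_s+u_s+P\zeta_s)$. Therefore
\[
\ip{G\lambda_s+u_s}{u_s-d^*}=\frac{\|u_{s-1}-d^*\|^2-\|u_s-d^*\|^2-\|D_s\|^2}{2\gamma}-\ip{P\zeta_s}{u_{s-1}-d^*}-\ip{P\zeta_s}{D_s}.
\]
The last term is at most $\gamma\|P\zeta_s\|^2+\|D_s\|^2/(4\gamma)$. Sum over $s$ and add \eqref{eq:dual2}. The terms $\|D_s\|^2$ cancel. By \eqref{eq:opt}, the $s$-th summand on the left becomes
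\[
\ip{g_i}{u_s}-\ip{G\lambda_s}{d^*}+\ip{u_s}{u_s-d^*}\ge\ip{g_i}{u_s}+\tfrac12\|u_s\|^2+\tfrac12\rho^2+\tfrac12\|u_s-d^*\|^2 .
\]
Now maximize over $i$, use convexity of $\|\cdot\|^2$, and take expectations. The term $\ip{P\zeta_s}{u_{s-1}-d^*}$ has mean zero, and $\E\|P\zeta_s\|^2\le\|\Sigma\|_{(m)}/(qb)$. Write $U=\sum_s\E\|u_s-d^*\|^2$. By \eqref{eq:R} and $1\le\frac32\ln m$,
\begin{equation}\label{eq:main}
T\,\E\Gamma(\bar d)+\frac U2\le\frac{3\ln m}\eta+\frac{\rho^2}{2\gamma}+\frac{\gamma T\|\Sigma\|_{(m)}}{qb}+\eta\sum_s\E W_s .
\end{equation}

\emph{The variance.} We have $\|\tilde d_s\|_\Sigma^2\le6\|d_{s-1}\|_\Sigma^2+3\|d_{s-2}\|_\Sigma^2$ and $d_s=(u_s-d^*)+d^*+w_s$. Lemma \ref{le:perp} thus gives
\[
\eta\sum_s\E W_s\le\frac{90\eta}b\sum_s\E\|d_s\|_\Sigma^2\le\frac{270\eta}{b}\Big(\|\Sigma\|U+T\|\Sigma\|\rho^2+\frac{\gamma T\|\Sigma\|_F^2}{2qb}\Big).
\]
Since $Tb\ge600\Psi_q/(\kappa\eps)^2$, the three terms of $\Psi_q$ give, respectively,
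\[
\frac{270\eta\|\Sigma\|}b\le\frac\kappa2,\qquad
\frac{135\eta\gamma\|\Sigma\|_F^2}{qb^2}\le\frac{135\kappa^2\eps^2}{600^2},\qquad
\frac{\gamma\|\Sigma\|_{(m)}}{qb}\le\frac{\kappa\eps^2}{600}.
\]
The term containing $U$ is absorbed by the left side of \eqref{eq:main}. Also, $3\ln m/(\eta T)=3\kappa\eps^2$ and $\rho^2/(2\gamma T)=\kappa\rho^2/2$. Dividing by $T$ proves the bound. The last statement is part of Lemma \ref{le:est}.
\end{proof}

\begin{corollary}\label{cor:up}
For all $0<\eps\le B$,
\[
S^*=O\big(\Psi_1/\eps^2+A_\eps\big),\qquad N^*=O\big(m\Psi_m/\eps^2+mA_\eps\big).
\]
\end{corollary}

\begin{proof}
If $\rho\ge\eps$, Theorem \ref{th:up} and Markov's inequality show that Algorithm \ref{alg:in} achieves $\Gamma(\bar d)<\rho^2/4$ with probability at least $1-21\kappa$. In that case $\max_i\ip{g_i}{\bar d}<-\rho^2/4$. Take $\kappa=1/2100$ and $V=\Psi_q$, and use \eqref{eq:cost}.
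\end{proof}

We now turn to the outer iteration.

\begin{theorem}\label{th:out}
Suppose that Assumption \ref{as:noise} holds at every point, that Assumption \ref{as:smooth} holds, and that $0<\eps\le B$. With probability at least $1-\beta$, every step of Algorithm \ref{alg:out} decreases every objective by at least $\eps^2/(8L)$, and the output is $\eps$-Pareto stationary. Counting a Jacobian as $m$ gradients, the number of sampled gradients is
\[
O\Big(mKJ^2\Big(\frac{\Psi_q+\nu/q}{\eps^2}+A_\eps\Big)\Big).
\]
For on-demand sampling and $\eps^2\le LM_f$, this is
\begin{equation}\label{eq:total}
\widetilde O\Big(\frac{LM_f\big(\nu+\sqrt m\,\|\Sigma\|_F+m\|\Sigma\|\big)}{\eps^4}+\frac{mBLM_f}{\eps^3}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Call a test accurate if $|\hat a_i-\ip{g_i}{d}|\le r$ for all $i$. As in Lemma \ref{le:est}, a test is inaccurate with conditional probability at most $me^{-J/8}\le1/98$. If an accurate test accepts $d$, then for all $i$,
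\[
f_i\Big(x_k+\frac d{2L}\Big)-f_i(x_k)\le\frac1{2L}\Big(\ip{g_i}{d}+\frac{\|d\|_H^2}{4L}\Big)\le-\frac{\eps^2}{8L}.
\]
There cannot be $K$ such steps. Hence, if all tests are accurate, the algorithm stops after $J$ rejections at one point.

Consider a trial at a point with $\rho\ge\eps$. If the test is accurate, its left side is at most $-\rho^2/2+\Xi$, where
\[
\Xi=\Gamma(d)+2r+\|P^\perp d\|_H^2/(2L)\ge0 .
\]
We bound $\E\Xi$ for the ideal output. First, $\E\Gamma(d)\le5\kappa\rho^2$. Next, \eqref{eq:gap} and Lemma \ref{le:perp} give
\[
\E\|d\|_\Sigma^2\le3\|\Sigma\|\big(\rho^2+2\E\Gamma(d)\big)+\frac{3\|\Sigma\|_F^2}{qTb}\le4\|\Sigma\|\rho^2+\frac{3\|\Sigma\|_F^2}{qTb}.
\]
Since $b'\ge Tb/\ln m$, it follows that
\[
\E(2r)^2\le16\Big(\frac{4\kappa^2\eps^2\rho^2}{600}+\frac{3\kappa^4\eps^4}{600^2}\Big)\le\frac{\kappa^2\rho^4}4 .
\]
Finally, $\tr(H\Sigma^\perp)=\|H^{1/2}(I-P)\Sigma^{1/2}\|_F^2\le2L(\nu+\|\Sigma\|_{(m)})$. By Lemma \ref{le:perp}, the last term of $\Xi$ has mean at most $\kappa^2\eps^2/600$. Thus $\E\Xi\le6\kappa\rho^2$. An accurate test rejects only if $\Xi>\rho^2/4$, so the trial is rejected with probability at most $24\kappa+\kappa+1/98<1/2$.

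Each trial uses fresh samples. The total probability of failure is therefore at most
\[
KJme^{-J/8}+K2^{-J}\le7Kme^{-J/16}\le\beta .
\]
There are at most $KJ$ trials, each using $O(mJTb)$ gradients. Now \eqref{eq:cost} gives the count.
\end{proof}

If $H=LI$, then $\nu=\tr\Sigma$. If $H$ is proportional to $\Sigma$, then $\nu=\|\Sigma\|_F^2/\|\Sigma\|$. In both cases $\sqrt m\|\Sigma\|_F\le\sqrt{m\|\Sigma\|\nu}$, so the leading term of \eqref{eq:total} is $LM_f(\nu+m\|\Sigma\|)/\eps^4$. The usual bound for stochastic gradient descent on a single objective has leading term $LM_f\nu/\eps^4$. In these two cases, when $m\|\Sigma\|\le\nu$, the leading term for monotone descent of all $m$ objectives exceeds it only by logarithmic factors.

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{th:low}
For every $\Sigma\ne0$, $2\le m\le n$ and $0<\eps\le B/(40\sqrt m)$,
\[
S^*=\Omega(\Psi_1/\eps^2),\qquad N^*=\Omega(m\Psi_m/\eps^2).
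\]
These bounds hold even if the noise is known to be $\mathcal N(0,\Sigma)$ and independent across objectives.
\end{theorem}

We first reduce both sampling models to one experiment. Put $k_0=\max\{1,\lfloor(m-1)/2\rfloor\}$, so that $m/4\le k_0\le m/2$, and fix $1\le k\le k_0$. A \emph{configuration} is a tuple $(v,h_1,\dots,h_k)$ of vectors in $\R^n$. A vector $u$ \emph{separates} it if
\[
\ip vu>\max_j|\ip{h_j}u| .
\]
The configuration is \emph{admissible} if its vectors have norm at most $B/2$, they are orthogonal to $e_m$ when $m\ge3$, and some unit vector $u$ satisfies $\ip vu-\max_j|\ip{h_j}u|\ge3\eps$.

In the experiment $\mathcal E(k,n_v,n_h)$, where $n_v,n_h>0$ are real, an observer receives independent vectors
\[
\hat v\sim\mathcal N(v,\Sigma/n_v),\qquad \hat h_j\sim\mathcal N(h_j,\Sigma/n_h)\quad(j\in[k]).
\]
The observer may then adaptively \emph{open} at most $k/2$ indices. Opening $j$ reveals $h_j$ exactly. The experiment is \emph{solvable} if some randomized observer outputs a separating vector with probability at least $0.99$ for every admissible configuration.

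\begin{lemma}\label{le:red}
If $S^*\le S$, then $\mathcal E(k,2S,2S)$ is solvable. If $N^*\le N$, then $\mathcal E(k,2N,2N/k)$ is solvable.
\end{lemma}

\begin{proof}
Let $m\ge3$ and $g_0=(B/2)e_m$. Take as gradients $v-g_0$, the $2k$ vectors $g_0\pm h_j$, and $m-2k-1$ copies of $g_0$. Give them independent $\mathcal N(0,\Sigma)$ noise. Their norms are at most $B$. If $d$ is a common descent direction, then $u=-d$ satisfies $\ip vu>\ip{g_0}u>|\ip{h_j}u|$ for all $j$, so $u$ separates.

To bound $\rho$, take the unit vector $u$ from the definition of admissibility, which we may choose orthogonal to $g_0$. Let $t=\frac12(\ip vu+\max_j|\ip{h_j}u|)\in[0,B/2]$. The vector $u+tg_0/\|g_0\|^2$ has norm at most $\sqrt2$, and its inner product with each gradient is at least $3\eps/2$. Hence $\rho\ge\eps$.

By sufficiency of the Gaussian sample mean, the observer can turn $\hat v$ into $\lfloor n_v\rfloor$ independent draws from $\mathcal N(v,\Sigma)$, and $\hat h_j$ into $\lfloor n_h\rfloor$ draws from $\mathcal N(h_j,\Sigma)$. These simulate common sampling without opening any index. For on-demand sampling, open $j$ when the two objectives $g_0\pm h_j$ together receive more than $2N/k$ queries, and generate further answers from $h_j$. At most $k/2$ indices are opened.

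If $m=2$, then $k=1$. Use the gradients $v\pm h_1$, for which $\rho\ge3\eps$ and common descent of $d$ means that $-d$ separates. The vectors $\hat v\pm\hat h_1$ are independent, with covariance $\Sigma/S$ or $\Sigma/N$. They simulate either model.
\end{proof}

The hard configurations depend on a uniformly random sign vector $\tau\in\{\pm1\}^k$. Let $\tau^j$ be $\tau$ with its $j$-th sign reversed, and let $\PP_\tau$ denote probability given $\tau$. Let $Z_j$ consist of $\hat v$, all the $\hat h_i$, the exact $h_i$ for $i\ne j$, and the observer's random seed. Then $Z_j$ determines whether $j$ is opened. If $j$ is not opened, $Z_j$ determines the whole run.

\begin{lemma}\label{le:sign}
Suppose that, for all $\tau$ and $j$, the relative entropy between the laws of $Z_j$ under $\PP_\tau$ and $\PP_{\tau^j}$ is at most $\frac14\ln(2k)$. Then any guess $\hat\tau$ made by the observer is wrong at some unopened index with probability greater than $0.1$.
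\end{lemma}

\begin{proof}
Let $p$ be the probability that $\hat\tau$ is right at all unopened indices. Let $E_{\tau,j}$ be the event that $j$ is unopened and $\hat\tau$ agrees with $\tau$ at all unopened indices. This event is determined by $Z_j$. Let $\alpha$ and $\alpha'$ be the averages over $(\tau,j)$ of $\PP_\tau(E_{\tau,j})$ and $\PP_{\tau^j}(E_{\tau,j})$.

At least half of the indices are unopened, so $\alpha\ge p/2$. Under $\PP_{\tau^j}$, the event $E_{\tau,j}$ says that $j$ is the only unopened index with a wrong guess. For a fixed true sign vector these events are disjoint, so $\alpha'\le(1-p)/k$. Data processing and joint convexity of relative entropy give
\[
\tfrac14\ln(2k)\ge\alpha\ln\frac\alpha{\alpha'}+(1-\alpha)\ln\frac{1-\alpha}{1-\alpha'}\ge\alpha\ln\frac{\alpha}{e\alpha'} .
\]
If $p\ge0.9$, the right side is at least $0.45\ln(4.5k/e)$. This exceeds $\frac14\ln(2k)$ for every $k\ge1$, a contradiction.
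\end{proof}

The next lemma gives one obstruction for each norm in \eqref{eq:psi}.

\begin{lemma}\label{le:hard}
Let $\eps\le B/(40\sqrt m)$, $c_0=10^{-5}$ and $\Phi^2=\sum_{l>m}\mu_l^2$. The experiment $\mathcal E(k,n_v,n_h)$ is not solvable if one of the following holds:

(a) $\eps^2n_h\le c_0\mu_1\ln(2k)$;

(b) $\eps^2n_v\le c_0\|\Sigma\|_{(k)}$;

(c) $\Phi>0$ and $\max\big\{k\mu_{m+1}^2,\ k\eps^2n_h\mu_{m+1},\ \eps^4n_vn_h/\ln(2k)\big\}\le c_0\Phi^2$.
\end{lemma}

\begin{proof}
Put $a=6\eps$, so that $4a\sqrt k\le B/2$. When $m\ge3$ we have $k+1<m$, and all configurations below are orthogonal to $e_m$. We use the convention $\sign0=1$.

(a) Let $v=ae_1$ and $h_j=a(\tau_je_1+\sqrt k\,e_{j+1})$. The unit vector $(e_1-k^{-1/2}\sum_j\tau_je_{j+1})/\sqrt2$ is orthogonal to every $h_j$ and has inner product $a/\sqrt2\ge3\eps$ with $v$. Hence the configuration is admissible.

If $u$ separates, then $u_1>|\tau_ju_1+\sqrt k\,u_{j+1}|$, which forces $\tau_j=-\sign u_{j+1}$ for every $j$. The relative entropy in Lemma \ref{le:sign} is $2a^2n_h/\mu_1\le\frac14\ln(2k)$. So separation fails with probability greater than $0.1$.

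(b) Let $\mathcal I=\{j\le k:\mu_j\ge\|\Sigma\|_{(k)}/(2k)\}$ and $\mu_{\mathcal I}=\sum_{j\in\mathcal I}\mu_j\ge\|\Sigma\|_{(k)}/2$. For $j\in\mathcal I$, put $t_j=a\sqrt{\mu_j/\mu_{\mathcal I}}\ge a/\sqrt{2k}$. Define
\[
v=\sum_{j\in\mathcal I}\tau_jt_je_j,\qquad h_j=\frac{a^2}{2t_j}e_j\ \ (j\in\mathcal I),\qquad h_j=0\ \ (j\notin\mathcal I).
\]
Then $\|v\|=a$ and $\|h_j\|\le a\sqrt{k/2}$, and the unit vector $v/a$ shows admissibility. The $h_j$ carry no information about $\tau$.

Given the output $u$, let $(c_j)_{j\in\mathcal I}$ be the vector $(u_j/t_j)_{j\in\mathcal I}$ divided by its maximum norm, or zero if it vanishes. Separation implies
\[
Y:=a^{-2}\sum_{j\in\mathcal I}t_j^2\tau_jc_j>\tfrac12 .
\]
Reversing $\tau_j$ changes the law of $\hat v$ by at most $t_j\sqrt{n_v/\mu_j}\le\sqrt{72c_0}\le1/4$ in total variation, by Pinsker's inequality. Hence $\E\tau_jc_j\le1/4$ and $\E Y\le1/4$. Since $Y\ge-1$, Markov's inequality gives $\PP(Y>1/2)\le5/6$.

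(c) We work in the span of the $e_l$ with $l>m$ and $\mu_l>0$. The other coordinates of the observations are independent noise, which we include in the observer's seed. On this subspace, define the diagonal matrices
\[
\Sigma_v=\Sigma/n_v,\qquad\Sigma_h=\Sigma/n_h,\qquad\Lambda=a^2\Sigma^2/\Phi^2,\qquad Q=4k\Lambda .
\]
The hypotheses give $\tr\Lambda=a^2$, $\|\Lambda\|\le c_0a^2/k$ and $Q\preceq\Sigma_h/2$. Therefore $\Pi=(Q^{-1}-\Sigma_h^{-1})^{-1}$ satisfies $0\prec\Pi\preceq2Q$. Independently of $\tau$ and of each other, draw $v_0\sim\mathcal N(0,\Lambda)$ and $h_j\sim\mathcal N(0,\Pi)$. Set
\[
v=v_0+\frac1{2k}\sum_j\tau_jh_j .
\]

\emph{Admissibility.} Let $v_0'$ be the component of $v_0$ orthogonal to all the $h_j$. Given the $h_j$, its covariance has norm at most $c_0a^2$ and trace between $(1-c_0)a^2$ and $a^2$. The squared norm of a $\mathcal N(0,C)$ vector has mean $\tr C$ and variance at most $2\|C\|\tr C$. By Chebyshev's inequality,
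\[
\PP\big(\max_j\|h_j\|^2>16ka^2\big)\le2c_0,\quad
\PP\big(\|v_0\|^2>2a^2\big)\le2c_0,\quad
\PP\big(\|v_0'\|^2<a^2/4\big)\le8c_0 .
\]
Outside these events all norms are at most $4a\sqrt k$, and $v_0'/\|v_0'\|$ shows admissibility. So the configuration is admissible with probability at least $1-12c_0$.

\emph{Information about the signs.} By Gaussian conditioning, $h_j=X_j+r_j$, where $X_j=Q\Sigma_h^{-1}\hat h_j$ and $r_j\sim\mathcal N(0,Q)$ is independent of $\hat h_j$. Moreover,
\[
\Cov X_j=\Pi-Q=Q\Sigma_h^{-1}\Pi\preceq2Q^2\Sigma_h^{-1}.
\]
The joint law of the entries of $Z_j$ other than $\hat v$ does not depend on $\tau$. Given these entries and $\tau$, the vector $\hat v$ is Gaussian with mean $(\tau_jX_j+\sum_{i\ne j}\tau_ih_i)/(2k)$ and covariance $\Lambda+Q/(4k^2)+\Sigma_v\succeq\Sigma_v$. The relative entropy in Lemma \ref{le:sign} is thus at most
\[
\frac{\E X_j^T\Sigma_v^{-1}X_j}{2k^2}\le\frac{\tr(Q^2\Sigma_h^{-1}\Sigma_v^{-1})}{k^2}=\frac{16a^4n_vn_h}{\Phi^2}\le\tfrac14\ln(2k).
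\]
Apply that lemma to $\hat\tau_j=-\sign\ip{X_j}u$, where $u$ is the output. Let $E_j$ be the event that $j$ is the smallest unopened index with $\hat\tau_j\ne\tau_j$. These events are disjoint and have total probability greater than $0.1$. On $E_j$ we have $\tau_j\ip{X_j}u\ge0$.

\emph{The effect of a wrong sign.} Fix $\tau$ and put $\omega_j=\tau_jr_j-2v_0$. This centered vector is jointly Gaussian with the observations in $Z_j$. It is uncorrelated with every $\hat h_i$ and with $h_i$ for $i\ne j$. By the choice of $Q$,
\[
\Cov(\omega_j,\hat v)=\frac Q{2k}-2\Lambda=0 .
\]
Hence $\omega_j$ is independent of $Z_j$. The event $E_j$, and the output $u$ on it, are determined by $Z_j$. So, given $E_j$, we have $\ip{\omega_j}u\ge0$ with probability at least $1/2$. In that case,
\[
M:=\max_i|\ip{h_i}u|\ge\tau_j\ip{h_j}u=\tau_j\ip{X_j}u+\ip{\omega_j}u+2\ip{v_0}u\ge2\ip{v_0}u .
\]
It follows that $\ip vu\le\ip{v_0}u+M/2\le M$, and $u$ does not separate.

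Separation therefore fails with probability greater than $0.05$. If the experiment were solvable, some observer would fail with probability at most $0.01+12c_0<0.05$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:low}]
First take $k=k_0$. Then $\ln(2k)\ge\frac12\ln m$ and $\|\Sigma\|_{(k)}\ge\frac14\|\Sigma\|_{(m)}$. Lemma \ref{le:red} and parts (a) and (b) of Lemma \ref{le:hard} give
\begin{equation}\label{eq:easy}
\eps^2S^*=\Omega\big(\mu_1\ln m+\|\Sigma\|_{(m)}\big),\qquad \eps^2N^*=\Omega(\mu_1m\ln m).
\end{equation}
Since $\|\Sigma\|_{(m)}\le m\mu_1$, only the Frobenius terms remain. Put $\theta=\sqrt{c_0}/2$.

For common sampling, \eqref{eq:easy} lets us assume that $\mu_1\ln m+\|\Sigma\|_{(m)}\le\theta\|\Sigma\|_F\sqrt{\ln m}$. Then $\sum_{l\le m}\mu_l^2\le\mu_1\|\Sigma\|_{(m)}\le\theta^2\|\Sigma\|_F^2$. Hence
\[
\Phi^2\ge\tfrac12\|\Sigma\|_F^2,\qquad m\mu_{m+1}^2\le\theta^2\|\Sigma\|_F^2,\qquad m\mu_{m+1}\le\theta\|\Sigma\|_F\sqrt{\ln m}.
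\]
Take $k=\lceil\sqrt{k_0}\,\rceil\le k_0$, for which $k\ln m\le2m$ and $\ln(2k)\ge\frac12\ln m$. With $n_v=n_h=\theta\|\Sigma\|_F\sqrt{\ln m}/\eps^2$, each quantity in part (c) is at most $4\theta^2\Phi^2=c_0\Phi^2$. Lemma \ref{le:red} gives $S^*>n_v/2$.

For on-demand sampling, \eqref{eq:easy} lets us assume that $\mu_1\sqrt{m\ln m}\le\theta\|\Sigma\|_F$. Then $m\mu_1^2\le2\theta^2\|\Sigma\|_F^2$, and again $\Phi^2\ge\frac12\|\Sigma\|_F^2$. Take
\[
k=k_0,\qquad n_v=\theta\|\Sigma\|_F\sqrt{k\ln m}/\eps^2,\qquad n_h=n_v/k .
\]
Each quantity in part (c) is at most $4\theta^2\Phi^2$. Therefore $N^*>n_v/2=\Omega(\|\Sigma\|_F\sqrt{m\ln m}/\eps^2)$. The reduction in Lemma \ref{le:red} uses only independent Gaussian noise, which proves the last statement.
\end{proof}

Combining Corollary \ref{cor:up} and Theorem \ref{th:low} gives the main result.

\begin{corollary}\label{cor:main}
Let $2\le m\le n$, $\Sigma\ne0$ and $B>0$. Suppose that $\eps\le B/(40\sqrt m)$ and $B\eps\sqrt{\ln m}\,\ln(mB/\eps)\le\Psi_m$, as holds for all sufficiently small $\eps>0$. Then
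\[
S^*=\Theta\Big(\frac{\|\Sigma\|\ln m+\|\Sigma\|_F\sqrt{\ln m}+\|\Sigma\|_{(m)}}{\eps^2}\Big),\qquad
N^*=\Theta\Big(\frac{\|\Sigma\|\,m\ln m+\|\Sigma\|_F\sqrt{m\ln m}}{\eps^2}\Big).
\]
Algorithm \ref{alg:in} attains both rates.
\end{corollary}

The hard instances are realized by linear losses $f_i(x;\xi)=\ip{g_i+\xi_i}{x}$. For such losses, function values and queries at other points reveal nothing more. Thus the lower bounds apply to any procedure that must find a point strictly better than $x$ in every objective.

We next show that two standard constructions do not attain the optimal rate, which is $\|\Sigma\|_F/\eps^2$ for $m=2$.

\begin{theorem}\label{th:sep}
Let $m=2$, $\Sigma\ne0$ and $\eps\le B/8$. For each statement below, there is a Gaussian instance with $\rho=\eps$ that satisfies Assumption \ref{as:noise} and on which the statement holds.

(a) If $S\le\tr\Sigma/(400\eps^2)$, the SMG direction \eqref{eq:smg} fails to be a common descent direction with probability at least $3/32$.

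(b) If $S\le B^2\|\Sigma\|/(64\eps^4)$, then for any random $\lambda\in\Delta^2$ independent of $\widehat G$, the direction $-\widehat G\lambda$ fails with probability at least $1/2$. This includes the exact MGDA weights.
\end{theorem}

\begin{proof}
(a) Let $g_{1,2}=\eps(e_1\pm2e_2)$, and add noise only to the first gradient. Its batch mean is $\hat g_1=g_1+z$ with $z\sim\mathcal N(0,\Sigma/S)$. Then $-d=g_2+t(\hat g_1-g_2)$, where $0\le t\le\|g_2\|/\|\hat g_1-g_2\|$. If $\|z\|\ge10\eps$, then $t\le\sqrt5/6<3/8$. If also $\ip{g_1}z\le0$, then
\[
\ip{g_1}{d}=(3-8t)\eps^2-t\ip{g_1}z>0 .
\]
We have $\E\|z\|^2\ge400\eps^2$ and $\E\|z\|^4\le3(\E\|z\|^2)^2$. The Paley--Zygmund inequality gives $\PP(\|z\|\ge10\eps)\ge3/16$, and the symmetry of $z$ gives the claim.

(b) Let $g_{1,2}=\eps e_2\pm(B/2)e_1$, and add the same noise to both gradients, with batch mean $z\sim\mathcal N(0,\Sigma/S)$. Common descent requires
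\[
\tfrac B2\big|\tfrac B2(\lambda_1-\lambda_2)+z_1\big|<\eps(\eps+z_2).
\]
Given $\lambda$ and $z_2$, this confines $z_1$ to an interval of length at most $4\eps|\eps+z_2|/B$. The density of $z_1$ is at most $\sqrt{S/(2\pi\mu_1)}$, and $\E|\eps+z_2|\le\eps+\sqrt{\mu_1/S}$. The probability of success is therefore at most $(2\eps/B)(\eps\sqrt{S/\mu_1}+1)\le1/2$.
\end{proof}

\section{MOO Problems with Preferences}\label{sec:pref}

The subproblem with preferences in \cite{SDM,MSMD} replaces $f_i$ by $f_i+\vartheta f_0$, where $f_0=\sum_jw_jf_j$ is a given weighted objective. This does not change the order of the complexity.

\begin{corollary}
Let $w\in\Delta^m$ and $\vartheta\in[0,1]$. Consider the instances in which $F$ satisfies Assumption \ref{as:noise} and the objectives $f_i+\vartheta f_0$ have stationarity measure at least $\eps$. For all sufficiently small $\eps$, the minimax number of Jacobians needed to find a common descent direction for these objectives with probability $0.99$ is $\Theta(\Psi_1/\eps^2)$.
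\end{corollary}

\begin{proof}
The linear map $g_i\mapsto\tilde g_i=g_i+\vartheta Gw$ has the inverse $g_i=\tilde g_i-\frac\vartheta{1+\vartheta}\widetilde Gw$. Both maps can be applied to each sampled Jacobian. By the triangle inequality, each takes an instance with bounds $(B,\Sigma)$ to one with bounds $(2B,4\Sigma)$. Apply Corollary \ref{cor:up} with $(2B,4\Sigma)$ and Theorem \ref{th:low} with $(B/2,\Sigma/4)$.
\end{proof}

\section{Conclusion}

For $2\le m\le n$ objectives with bounded gradients and a common covariance bound, we determined the minimax cost of a common descent direction for small $\eps$, under both common and on-demand sampling. Resolving a conflict can cost much more than descending on one objective and much less than estimating one gradient. A mirror descent method built on the saddle point formulation of \cite{MSMD} attains both rates with only second moments.

Several questions remain. Our lower bounds require $B\ge40\sqrt m\,\eps$, and we have not shown that the lower-order term $A_\eps$ is necessary. The lower bounds also concern a single subproblem. We do not claim that the total cost in Theorem \ref{th:out} is optimal, since samples might be reused across outer iterations.

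\end{document}
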